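\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage{float}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\err}{err}
\newcommand{\step}[1]{\par\medskip\noindent\textup{#1}}

\title{Aggregating Elo Ratings: Sharp Limits on Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
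\noindent
Two players have Elo ratings in several formats, and the format of their game is drawn by lot. How well can one combined rating per player predict the result? Suppose each player's ratings span at most $d$ in log-odds units. For every lottery, we find the least worst-case log-odds error of a scalar rating used in the Elo formula. It equals $\log\cosh d$ for the hardest lotteries, and it is always attained by the quadratic mean of Elo strengths. This mean and its reflection are the only optimal translation-equivariant rules that satisfy the normalization, regularity, and recursion axioms of Seven (2026). Publishing more numbers helps little. In the worst case over lotteries with any number of formats, no continuous summary of fixed dimension has error below $\frac12\log\cosh d$, whatever prediction formula is used. We construct three numbers that attain this bound.
\end{abstract}

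\section{Introduction}\label{sec:introduction}

A combined rating replaces a player's classical, rapid, and blitz ratings by one number. Once that number is on the Elo scale, it can be put into the Elo formula to predict games. This leads to a quantitative question: how much accuracy must be lost in the replacement, and which rule loses least?

\citet{Seven2026} shows that three axioms, with regularity, determine one combined rating: the weighted arithmetic mean of the strengths $10^{R_i/400}$, converted back to a rating. He distinguishes this rating from the \emph{random-format lottery}, in which format $i$ is played with probability $w_i$. He shows by a three-player cycle that the lottery need not have an exact scalar representation. He also observes that its predictions are often close to those of his rule when ratings vary little across formats.

This paper determines how close any rating can come. The error in a matchup is the distance between the predicted rating difference and the difference that would reproduce the lottery's expected score. Suppose each player's ratings span at most $D$ points, and put $d=D\log(10)/400$. Theorem~\ref{thm:main} shows that every scalar rating, whether or not it satisfies any axiom, has worst-case error at least
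\[
200\log_{10}\bigl(1+4\rho\sinh^2d\bigr)\quad\text{points},
\qquad
\rho=\max_{B}\Bigl(\sum_{i\in B}w_i\Bigr)\Bigl(\sum_{i\notin B}w_i\Bigr),
\]
where $B$ ranges over sets of formats. For all weights and all $D$, this bound is attained by
\[
200\log_{10}\Bigl(\sum_{i=1}^nw_i\,10^{R_i/200}\Bigr),
\]
which is Seven's formula with $200$ in place of $400$. Theorem~\ref{thm:axioms} turns this into an axiomatization. If Seven's marginal axiom is replaced by translation equivariance and optimal accuracy, only this rule and its reflection remain.

A rating agency could instead publish $k$ numbers per player and abandon the Elo formula. Theorem~\ref{thm:several} gives the exact gain for continuous summaries when the number of formats is unrestricted. For every $k\ge3$, the least error that can be guaranteed for all lotteries is half the corresponding scalar error. Three numbers attain it: the player's lowest rating, Seven's combined rating, and its harmonic counterpart. By the same worst-case measure, Seven's rule alone is within a factor $1.18$ of the best scalar Elo rating, and hence within a factor $2.36$ of every such system.

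Three lines of work are related. The first concerns the limits of one-dimensional ratings. \citet{Balduzzi2018} and \citet{Bertrand2023} introduce multidimensional ratings for games that Elo cannot represent. \citet[Section~5]{KleinbergRaghu2015} find a sharp limit on how well a score identifies the favorite when performances are arbitrary independent random variables. The second concerns mixtures of Bradley--Terry models. \citet{Golz2025} bound the average utility lost by fitting one model to such a mixture, and \citet{AiyerShao2026} determine how many repeated comparisons recover the ranking by average utility. There the component ratings are hidden and their average is the target. Here they are known and the target is the odds of the mixture. The third concerns uniform approximation of a finite table of log-odds by rating differences, where the optimal error is a maximum cycle mean \citep{Elsner2004,Krivulin2015}. Our scalar lower bound uses that cycle principle. What is added is an explicit solution for the lottery, with one rule that is optimal at every spread. We know of no earlier determination of the optimal errors found here.

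Section~\ref{sec:model} defines the error and lists the axioms. Section~\ref{sec:characterization} solves the scalar problem. Section~\ref{sec:properties} gives bounds for individual matchups and for matchups with a limited rating gap. Section~\ref{sec:comparisons} treats other scalar rules and summaries with several numbers, and Section~\ref{sec:application} evaluates the bounds for chess. Appendix~\ref{app:lemma} proves the inequality behind the three-number construction.

\section{The setup}\label{sec:model}

We measure ratings in log-odds units. An Elo rating $R$ becomes $x=R\log(10)/400$, so its strength is $e^x$ and one unit is about $173.7$ points. Let $\sigma(z)=e^z/(1+e^z)$ and $\logit=\sigma^{-1}$.

There are $n$ formats, with positive weights $w_1,\ldots,w_n$ summing to one. Write $\av{z}=\sum_iw_iz_i$ and $w_B=\sum_{i\in B}w_i$, let $\one_B$ be the indicator vector of $B$, and apply scalar functions to vectors coordinatewise. For profiles $x,y\in\R^n$, the lottery has expected score and log-odds
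\[
P(x,y)=\av{\sigma(x-y)},
\qquad
L(x,y)=\logit P(x,y)=-L(y,x).
\]
The power means of strengths give the ratings
\[
M_p(x)=\frac1p\log\av{e^{px}}\quad(p\ne0),
\qquad
M_0(x)=\av{x}.
\]
Seven's rule is $M_1$. The quadratic rule is $M_2$, and its reflection is $M_{-2}(x)=-M_2(-x)$.

Call a nonempty set $X\subseteq\R^n$ \emph{admissible} if it is closed under $x\mapsto-x$ and under $x\mapsto x+t\one$ for all real $t$. The main example is
\[
X_d=\{x\in\R^n:\max_ix_i-\min_ix_i\le d\},\qquad d>0.
\]
A bound on the standard deviation of a profile also defines an admissible set, as do separate bounds on the gaps $|x_i-x_j|$. The \emph{error} of a function $C:X\to\R$ is
\[
\err_X(C)=\sup_{x,y\in X}\bigl|L(x,y)-C(x)+C(y)\bigr|.
\]
We write $\err_d$ when $X=X_d$. By antisymmetry, the absolute value can be omitted.

\subsection{Axioms}

A \emph{rule} is a family of functions $C_\lambda:\R^n\to\R$, one for each $n$ and each $\lambda\in(0,\infty)^n$. The associated lottery has $w_i=\lambda_i/\sum_j\lambda_j$. The axioms below are needed only for Theorem~\ref{thm:axioms}. The first three are from \citet{Seven2026}.

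\begin{assumption}[Same-scale normalization]\label{ass:norm}
$C_\lambda(r\one)=r$ for all $\lambda$ and $r$.
\end{assumption}

\begin{assumption}[Regularity and monotonicity]\label{ass:reg}
$C_\lambda(x)$ is jointly continuous in $(\lambda,x)$ and continuously differentiable in $x$, and all its partial derivatives in $x$ are positive.
\end{assumption}

\begin{assumption}[Recursive consistency]\label{ass:rec}
For every ordered partition $(B_1,\ldots,B_m)$ of the coordinates into nonempty blocks, with $\mu_j=\sum_{i\in B_j}\lambda_i$,
\[
C_\lambda(x)=C_\mu\bigl(C_{\lambda_{B_1}}(x_{B_1}),\ldots,C_{\lambda_{B_m}}(x_{B_m})\bigr).
\]
Here $\lambda_B$ and $x_B$ denote restrictions to $B$.
\end{assumption}

Theorem~1 of \citet{Seven2026} states that a rule satisfies Assumptions~\ref{ass:norm}--\ref{ass:rec} and the marginal axiom
\begin{equation}\label{eq:marginal}
\frac{\partial_1C_{(1,1)}(a,b)}{\partial_2C_{(1,1)}(a,b)}=e^{a-b}
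\qquad(a,b\in\R)
\end{equation}
if and only if it is $M_1$. We replace \eqref{eq:marginal} by two conditions.

\begin{assumption}[Translation equivariance]\label{ass:trans}
$C_\lambda(x+t\one)=C_\lambda(x)+t$ for all $\lambda$, $x$, and $t$.
\end{assumption}

The origin of the Elo scale is a convention, and this condition makes predictions independent of it. Every $M_p$ satisfies it. We call any function with this property \emph{equivariant}.

\begin{assumption}[Optimal accuracy]\label{ass:opt}
For three equally likely formats and at least one $d>0$, the function $C_{(1,1,1)}$ minimizes $\err_d$ among all functions on $X_d$.
\end{assumption}

\subsection{Immediate consequences of convexity}

\begin{lemma}[Extreme matchups]\label{lem:extreme}
For all $x,y\in\R^n$,
\[
L(x,y)\le M_1(x-y)=\lim_{t\to\infty}\bigl[L(x,y+t\one)+t\bigr].
\]
Hence, if $X$ is admissible and $C$ is equivariant,
\begin{equation}\label{eq:err-equiv}
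\err_X(C)=\sup_{x,y\in X}\bigl[M_1(x-y)-C(x)+C(y)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The inequality is Jensen's inequality for the concave function $s\mapsto s/(1+s)$ at the points $e^{x_i-y_i}$. As $t\to\infty$, we have $P(x,y+t\one)\to0$ and $e^tP(x,y+t\one)\to\av{e^{x-y}}$, which gives the limit. The inequality gives ``$\le$'' in \eqref{eq:err-equiv}, and the pairs $(x,y+t\one)$ give ``$\ge$''.
\end{proof}

Define the \emph{width} of a profile by
\[
v(x)=M_2(x)-M_{-2}(x)=\tfrac12\log\bigl(\av{e^{2x}}\av{e^{-2x}}\bigr).
\]
The next lemma is the classical Kantorovich inequality with the weights held fixed; see \citet{Henrici1961} and \citet{Lupas1972}. We include its short proof.

\begin{lemma}[Largest width]\label{lem:width}
Let $\rho=\max_Bw_B(1-w_B)$. Then
\[
\max_{x\in X_d}v(x)=\varepsilon_w(d):=\tfrac12\log\bigl(1+4\rho\sinh^2d\bigr)\le\log\cosh d.
\]
The last inequality is an equality exactly when $w_B=1/2$ for some $B$.
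\end{lemma}

\begin{proof}
The function $v$ is convex and unchanged by adding $t\one$. Its maximum on $X_d$ is therefore attained at a vertex $d\one_B$ of $[0,d]^n$. With $b=w_B$,
\[
e^{2v(d\one_B)}=(be^{2d}+1-b)(be^{-2d}+1-b)=1+4b(1-b)\sinh^2d.
\]
Finally, $4b(1-b)\le1$, with equality only at $b=1/2$.
\end{proof}

\section{Characterization}\label{sec:characterization}

\begin{theorem}[Optimal scalar error]\label{thm:main}
For all weights $w$, every admissible set $X$, and every function $C:X\to\R$,
\[
\err_X(C)\ \ge\ \sup_{x\in X}v(x)\ =\ \err_X(M_2)\ =\ \err_X(M_{-2}).
\]
In particular, $\min_C\err_d(C)=\varepsilon_w(d)$.
\end{theorem}

\begin{proof}
We bound every rating from below and then bound $M_2$ and $M_{-2}$ from above.

\step{Step 1: an alternating cycle.}
Fix $x\in X$, a number $t>0$, and an integer $N\ge1$. The profiles
\[
x^{(j)}=(-1)^jx+jt\one,\qquad j=0,\ldots,2N,
\]
belong to $X$. Put $\alpha_t=L(x,-x+t\one)+t$ and $\beta_t=L(-x,x+t\one)+t$. Since $L$ depends only on the difference of its arguments,
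\[
L(x^{(j)},x^{(j+1)})=
\begin{cases}
\alpha_t-t,&j\text{ even},\\
\beta_t-t,&j\text{ odd},
\end{cases}
\qquad
L(x^{(2N)},x^{(0)})=2Nt.
\]
Around this cycle of $2N+1$ matchups, the true log-odds sum to $N(\alpha_t+\beta_t)$. The differences of $C$ sum to zero. Therefore
\[
(2N+1)\err_X(C)\ge N(\alpha_t+\beta_t).
\]
Let $N\to\infty$ and then $t\to\infty$. By Lemma~\ref{lem:extreme},
\[
\err_X(C)\ge\tfrac12\bigl(M_1(2x)+M_1(-2x)\bigr)=v(x).
\]

\step{Step 2: attainment.}
The Cauchy--Schwarz inequality gives $\av{e^{x-y}}^2\le\av{e^{2x}}\av{e^{-2y}}$, that is,
\begin{equation}\label{eq:CS}
M_1(x-y)\le M_2(x)-M_{-2}(y),
\end{equation}
with equality when $x+y$ is a constant vector. Thus
\[
M_1(x-y)-M_2(x)+M_2(y)\le v(y),
\qquad
M_1(x-y)-M_{-2}(x)+M_{-2}(y)\le v(x).
\]
By \eqref{eq:err-equiv}, both rules have error at most $\sup_Xv$. Lemma~\ref{lem:width} gives the value on $X_d$.
\end{proof}

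Theorem~\ref{thm:main} does not say that these are the only minimizers. They are the only ones compatible with the axioms, and a single lottery and a single spread are enough to identify them.

\begin{theorem}[Quadratic characterization]\label{thm:axioms}
A rule satisfies Assumptions~\ref{ass:norm}--\ref{ass:opt} if and only if it equals $M_2$ for all weight vectors or equals $M_{-2}$ for all weight vectors.
\end{theorem}

\begin{proof}
Since $M_p(x)=M_1(px)/p$, the rules $M_{\pm2}$ inherit Assumptions~\ref{ass:norm}--\ref{ass:trans} from $M_1$. They satisfy Assumption~\ref{ass:opt} by Theorem~\ref{thm:main}. Now let $C$ satisfy all five assumptions.

\step{Step 1: reduction to power means.}
This step is a version of a classical fact about means \citep{Nagumo1930}; we derive it from Seven's theorem. By equivariance, the left side of \eqref{eq:marginal} equals $r(a-b)$ for a positive continuous function $r$. If $\{i,j,k\}=\{1,2,3\}$ and $i<j$, recursion and normalization give
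\[
C_{(1,1,1)}(x)=C_{(2,1)}\bigl(C_{(1,1)}(x_i,x_j),x_k\bigr),
\quad\text{so}\quad
\frac{\partial_iC_{(1,1,1)}(x)}{\partial_jC_{(1,1,1)}(x)}=r(x_i-x_j).
\]
Hence $r(x_1-x_2)\,r(x_2-x_3)=r(x_1-x_3)$. By continuity, $r(s)=e^{ps}$ for some real $p$.

If $p\ne0$, the rule $x\mapsto pC_\lambda(x/p)$ satisfies Assumptions~\ref{ass:norm}--\ref{ass:rec} and \eqref{eq:marginal}. It is therefore $M_1$, and $C=M_p$. If $p=0$, the same holds for $x\mapsto\log C_\lambda(e^x)$, which is well defined because $C_\lambda(e^x)\ge\min_ie^{x_i}>0$. Then $C=M_0$ on positive vectors, and everywhere by equivariance.

\step{Step 2: the exponent.}
Take three equal weights, the spread $d$ of Assumption~\ref{ass:opt}, and the profiles $x=(d,d,0)$ and $y=(0,0,d)$. Both have width $\varepsilon=\varepsilon_w(d)$, and $x+y$ is constant. Put $\delta_p=M_p(x)-M_p(y)$. Equality in \eqref{eq:CS} gives
\[
M_1(x-y)=\varepsilon+\delta_2,
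\qquad
M_1(y-x)=\varepsilon-\delta_2.
\]
Using both orders of the pair in \eqref{eq:err-equiv}, we obtain $\err_d(M_p)\ge\varepsilon+|\delta_p-\delta_2|$. Optimal accuracy thus requires $\delta_p=\delta_2$. For $p\neq0$,
\[
\delta_p=\frac1p\log\frac{2e^{pd}+1}{e^{pd}+2}=\int_0^d\frac{3}{5+4\cosh(ps)}\,\mathrm{d}s,
\]
and the integral also gives $\delta_0=d/3$. It is a strictly decreasing function of $|p|$, so $|p|=2$.
\end{proof}

\begin{remark}[The marginal ratio]
Under $M_2$, the marginal ratio in \eqref{eq:marginal} is the square of the Elo odds. Given Assumptions~\ref{ass:norm}--\ref{ass:rec}, Seven's marginal axiom and optimal accuracy are therefore incompatible.
\end{remark}

\section{Properties}\label{sec:properties}

\subsection{Individual matchups}

Lemma~\ref{lem:extreme} and \eqref{eq:CS}, applied in both orders, give
\begin{equation}\label{eq:bracket}
M_{-2}(x)-M_2(y)\le L(x,y)\le M_2(x)-M_{-2}(y)
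\qquad(x,y\in\R^n).
\end{equation}
Each player thus has an interval $[M_{-2},M_2]$, and the lottery's log-odds lie in the difference of the two intervals. The midpoint rating $(M_2+M_{-2})/2$ errs by at most $(v(x)+v(y))/2$ in each matchup, so it is also optimal. It satisfies every assumption except recursion, which therefore cannot be dropped from Theorem~\ref{thm:axioms}.

\subsection{Limited rating gaps}

The lower bound in Theorem~\ref{thm:main} uses very unequal opponents. Most of the error remains when such matchups are excluded. For an equivariant function $C$, let
\[
\err_d^T(C)=\sup\bigl\{|L(x,y)-C(x)+C(y)|:\ x,y\in X_d,\ |C(x)-C(y)|\le T\bigr\}.
\]
The identity $\sigma(z)=\frac12+\frac12\tanh(z/2)$ gives
\begin{align}
\pi(t,r):=\frac{\sigma(-t+r)+\sigma(-t-r)}2&=\frac12-\frac{\sinh t}{2(\cosh t+\cosh r)},\label{eq:pi}\\
\sigma(-t+r)-\sigma(-t-r)&=\frac{\sinh r}{\cosh t+\cosh r}.\label{eq:odd}
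\end{align}
In particular, $\pi(t,r)\ge\pi(t,0)=\sigma(-t)$ whenever $t\ge0$.

\begin{theorem}[Optimal error with a limited gap]\label{thm:gap}
Suppose $T\ge2d$ and $w_B=1/2$ for some $B$. The minimum of $\err_d^T(C)$ over equivariant functions $C$ is
\[
\psi(T,d)=\log\frac{\cosh d+e^{-T}}{1+e^{-T}\cosh d}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:pi}, $\psi(T,d)=\logit\pi(T,d)+T$.

\step{Step 1: the lower bound.}
Let $x$ equal $d/2$ on $B$ and $-d/2$ elsewhere. Replacing $B$ by its complement if necessary, assume $C(x)\le C(-x)$. Choose $s$ so that $y=-x+s\one$ has $C(y)-C(x)=T$. Then $s\le T$, so
\[
P(x,y)\ge P(x,-x+T\one)=\pi(T,d).
\]
This matchup has error at least $\psi(T,d)$.

\step{Step 2: the rating.}
Define $C(x)$ as the solution $c$ of
\begin{equation}\label{eq:root}
\av{\sigma(-T+2(x-c\one))}=\av{\sigma(-T-2(x-c\one))}.
\end{equation}
The left side decreases strictly in $c$ and the right side increases strictly. Comparing them at $\min_ix_i$ and $\max_ix_i$ shows that there is a unique solution and that it lies between these values. The function $C$ is equivariant.

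Let $x\in X_d$ and $u=x-C(x)\one$, so that $|u_i|\le d$. We claim that the common value in \eqref{eq:root} is at most $\pi(T,d)$. Put
\[
Z=\sum_i\frac{w_i}{\cosh T+\cosh2u_i},
\qquad
\nu_i=\frac{w_i}{Z(\cosh T+\cosh2u_i)}.
\]
By \eqref{eq:odd} and \eqref{eq:root}, $\sum_i\nu_i\sinh2u_i=0$. Hence $\sum_i\nu_ie^{2u_i}$ and $\sum_i\nu_ie^{-2u_i}$ both equal $\sum_i\nu_i\cosh2u_i$. By Lemma~\ref{lem:width} with weights $\nu$, this number is at most $\cosh d$. Therefore
\[
1/Z=\cosh T+\sum_i\nu_i\cosh2u_i\le\cosh T+\cosh d.
\]
By \eqref{eq:pi}, the common value in \eqref{eq:root} is $\frac12-\frac12Z\sinh T$, and the claim follows.

\step{Step 3: the upper bound.}
Take also $y\in X_d$ and put $u'=y-C(y)\one$. Since $T-u_i+u'_i\ge T-2d\ge0$,
\[
\sigma(-T+u_i-u'_i)\le\pi(T-u_i+u'_i,\ u_i+u'_i)=\frac{\sigma(-T+2u_i)+\sigma(-T-2u'_i)}2.
\]
Averaging over $i$ and using Step 2 gives $P(u,u'+T\one)\le\pi(T,d)$.

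Let $g(s)=L(u,u'+s\one)+s$. We have just shown that $g(T)\le\psi(T,d)$. With $q_i=\sigma(u_i-u'_i-s)$,
\[
g'(s)=\frac{\av{q^2}-\av{q}^2}{\av{q}(1-\av{q})}\ge0.
\]
So if $C(y)-C(x)\le T$, then $L(x,y)-C(x)+C(y)=g(C(y)-C(x))\le\psi(T,d)$. Exchanging $x$ and $y$ bounds the error in the other direction.
\end{proof}

\section{Comparisons}\label{sec:comparisons}

\subsection{Alternative scalar summaries}

We first measure the distance between Seven's rule and the optimum.

\begin{proposition}[Error of the strength average]\label{prop:seven}
Let $K=e^d$ and $s_B=1+w_B(K-1)$. Then
\begin{equation}\label{eq:seven}
\err_d(M_1)=\max_B\ \log\frac{(K+1-s_B)(K+1-K/s_B)}{K}.
\end{equation}
The maximum of this error over all lotteries is $S(d)=2\log(2\cosh(d/2)-1)$, and
\[
\log\cosh d<S(d)\le(4-2\sqrt2)\log\cosh d<1.18\log\cosh d.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:err-equiv}, the error is the maximum of $\log(\av{e^{x-y}}\av{e^y}/\av{e^x})$ over $x,y\in[0,d]^n$. This function is convex in $y$, so we may take $y=d\one_{B^c}$ for some $B$. The ratio $\av{e^{x-y}}/\av{e^x}$ is then an average of the values $1$ on $B$ and $1/K$ off $B$, with weights proportional to $w_ie^{x_i}$. It is largest at $x=d\one_B$. For this pair,
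\[
\av{e^x}=s_B,\qquad \av{e^y}=K+1-s_B,\qquad \av{e^{x-y}}=\frac{(K+1)s_B-K}{K},
\]
which proves \eqref{eq:seven}. The numerator in \eqref{eq:seven} equals $(K+1)^2+K-(K+1)(s_B+K/s_B)$. It is largest at $s_B=\sqrt K$, which occurs for $w_B=1/(1+\sqrt K)$ and gives $S(d)$.

Put $c=\cosh(d/2)>1$, so that $\cosh d=2c^2-1$. The first inequality follows from $(2c-1)^2-(2c^2-1)=2(c-1)^2$. For the second, let $a=4-2\sqrt2$. The function $a\log(2c^2-1)-2\log(2c-1)$ vanishes at $c=1$. Its derivative has the sign of $2(a-1)c^2-ac+1=(ac/2-1)^2\ge0$.
\end{proof}

For the average of ratings, \eqref{eq:err-equiv} asks for the maximum of the convex function $M_1(z)-\av{z}$ on $[-d,d]^n$. Checking the vertices gives
\begin{equation}\label{eq:mean}
\err_d(M_0)=\max_B\bigl[\log\bigl(w_Be^d+(1-w_B)e^{-d}\bigr)-(2w_B-1)d\bigr].
\end{equation}

\subsection{Summaries with several numbers}

A \emph{$k$-number system} consists of a continuous summary $F:X_d\to\R^k$ and an arbitrary prediction formula $G:\R^k\times\R^k\to\R$. Both may depend on $w$ and $d$. Its error is
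\[
\sup_{x,y\in X_d}\bigl|L(x,y)-G(F(x),F(y))\bigr|.
\]
Some condition such as continuity is needed, since a discontinuous injection $\R^n\to\R$ stores a whole profile in one number.

\begin{theorem}[Optimal error with several numbers]\label{thm:several}
Let $d>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $1\le k<n$, and let $W_k$ be the sum of the $n-k$ smallest weights. Every $k$-number system has error at least
\[
\tfrac12\log\bigl(1+W_k(\cosh d-1)\bigr).
\]
\item For every $n$ and $w$, the summary $F(x)=(\min_ix_i,\ M_1(x),\ M_{-1}(x))$ admits a prediction formula with error at most $\frac12\log\cosh d$.
\end{enumerate}
Consequently, for each fixed $k\ge3$, the optimal error of a $k$-number system has supremum exactly $\frac12\log\cosh d$ over all $n$ and $w$.
\end{theorem}

The lower bound uses the Borsuk--Ulam theorem: a continuous map $S^k\to\R^k$ takes equal values at some pair of antipodal points. Its use against continuous summaries is familiar from approximation theory \citep{DeVore1989}, and the odd map in Step 1 is a standard construction \citep[Section~5.3]{Matousek2003}.

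The upper bound rests on the following inequality, proved in Appendix~\ref{app:lemma}. \citet{Golz2025} also bound a logistic mixture by averaging pointwise bounds, which in their case are affine in the ratings. Ours is affine in the strengths and controls the odds. Let
\[
\Phi(q)=\frac{q\cosh d}{1-q+q\cosh d}.
\]
This function is concave on $(0,1)$, and $\logit\Phi(q)=\logit q+\log\cosh d$.

\begin{lemma}[An affine bound on the score]\label{lem:affine}
Let $I=[e^{-d/2},e^{d/2}]$. For each $\tau\in(0,1]$ there is an affine function $\ell_\tau:I^2\to(0,1)$ such that
\[
\ell_\tau(a,b)\le\frac{\tau ab}{1+\tau ab}\le\Phi\bigl(\ell_\tau(a,b)\bigr)
\qquad\text{for all }a,b\in I.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
Steps 1 and 2 prove (i), and Step 3 proves (ii).

\step{Step 1: two opposite profiles with the same summary.}
Let $\Sigma\subset X_d$ be the union of the $k$-dimensional faces of the cube $[-d/2,d/2]^n$. Then $\Sigma=-\Sigma$. The cube is contractible and $\Sigma$ is its $k$-skeleton. By cellular approximation, every continuous map $S^{j-1}\to\Sigma$ with $1\le j\le k$ therefore extends to the $j$-dimensional ball.

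Map $S^0$ to two opposite vertices. Given a continuous odd map $S^{j-1}\to\Sigma$ with $j\le k$, extend it over the upper hemisphere of $S^j$, and then over the lower hemisphere by oddness. This yields a continuous odd map $\varphi:S^k\to\Sigma$. The Borsuk--Ulam theorem, applied to $F\circ\varphi$, gives $x\in\Sigma$ with
\[
F(x)=F(-x).
\]
At least $n-k$ coordinates of $x$ equal $\pm d/2$, and their total weight is at least $W_k$.

\step{Step 2: an opponent who separates them.}
For $t>0$, formula \eqref{eq:pi} gives
\[
\frac{P(x,-x+t\one)+P(-x,x+t\one)}2=\av{\pi(t,2x)}\ge q_t:=(1-W_k)\sigma(-t)+W_k\pi(t,d).
\]
Exchanging $x$ and $-x$ if necessary, and putting $y=-x+t\one$, we have
\begin{equation}\label{eq:separate}
P(x,y)\ge q_t,
\qquad
P(-x,y)=\sigma(-t).
\end{equation}
The system makes the same prediction in these two matchups. Its error is thus at least $\frac12(\logit q_t+t)$. As $t\to\infty$, we have $q_t\to0$ and $e^tq_t\to1-W_k+W_k\cosh d$. This proves (i).

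\step{Step 3: three numbers.}
Let $x,y\in X_d$ have lowest coordinates $m_x$ and $m_y$, and suppose first that $m_x\le m_y$. Put
\[
\tau=e^{m_x-m_y},\qquad a_i=e^{x_i-m_x-d/2},\qquad b_i=e^{m_y+d/2-y_i}.
\]
Then $a_i,b_i\in I$ and $e^{x_i-y_i}=\tau a_ib_i$. The numbers $\tau$ and
\[
\av{a}=e^{M_1(x)-m_x-d/2},\qquad \av{b}=e^{m_y+d/2-M_{-1}(y)}
\]
are determined by $F(x)$ and $F(y)$, and hence so is $\ell=\ell_\tau(\av{a},\av{b})$. Average Lemma~\ref{lem:affine} over the formats. Since $\ell_\tau$ is affine and $\Phi$ is concave,
\[
\ell\le P(x,y)\le\Phi(\ell).
\]
The prediction
\[
G(F(x),F(y))=\logit\ell+\tfrac12\log\cosh d
\]
therefore errs by at most $\frac12\log\cosh d$. If $m_x>m_y$, predict $-G(F(y),F(x))$. This proves (ii).

\medskip
For the last assertion, (ii) gives the upper bound for every $k\ge3$. With equal weights, $W_k=1-k/n$, and (i) gives the matching lower bound as $n\to\infty$.
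\end{proof}

\begin{remark}[Expected scores]
The obstruction \eqref{eq:separate} holds at every finite $t$ and is visible on the probability scale. Take equal weights, and let $d$ and $t$ both correspond to $400$ points. Every continuous summary with $k<n$ numbers then confuses two matchups whose expected scores differ by at least $0.164(1-k/n)$. All the ratings involved lie in an interval of $800$ points.
\end{remark}

\begin{remark}[Scope]
We have not determined whether fewer than three numbers can attain $\frac12\log\cosh d$. Nor do we claim that the bound in (i) is exact for each fixed $n$. In Theorem~\ref{thm:gap}, the range $T<2d$ and weights with no even split are left open.
\end{remark}

\section{Application: classical, rapid, and blitz ratings}\label{sec:application}

For three equally likely formats, $\rho=2/9$. Table~\ref{tab:errors} evaluates Theorem~\ref{thm:main}, formulas \eqref{eq:seven} and \eqref{eq:mean}, and Theorem~\ref{thm:several}(i) with $k=2$.

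\begin{table}[H]
\centering
\small
\begin{tabular}{@{}rrrrr@{}}
\toprule
Spread $D$ & Optimum $M_{\pm2}$ & Seven's rule $M_1$ & Rating average $M_0$ & Any two-number system\\
\midrule
100 & 24.7 & 26.8 & 27.6 & 4.8\\
200 & 89.4 & 101.6 & 107.5 & 19.1\\
400 & 271.5 & 309.8 & 345.9 & 74.2\\
800 & 669.4 & 727.0 & 875.9 & 247.8\\
\bottomrule
\end{tabular}
\caption{Worst-case errors in Elo points for three equally likely formats, rounded to one decimal. The last column is a lower bound; the other errors are exact.}
\label{tab:errors}
\end{table}

The optimal error is $\frac49d^2+O(d^4)$ for small spreads and $d-O(1)$ for large ones. A combined rating is thus accurate when spreads are small, but for strong specialists its worst-case error is nearly the whole spread. Limiting the rating gap removes only part of this. With two equally likely formats and $D=200$, the optimal error is $96.1$ points. For equivariant ratings and opponents at most $400$ points apart, Theorem~\ref{thm:gap} gives $78.0$ points.

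Particular matchups can be predicted much better. \citet{Seven2026} uses the profiles $(2840,2832,2869)$ for Carlsen and $(2732,2692,2646)$ for Gukesh. On the Elo scale, their intervals $[M_{-2},M_2]$ are
\[
[2845.6,\ 2848.5]\qquad\text{and}\qquad[2683.0,\ 2696.9].
\]
By \eqref{eq:bracket}, these four numbers place the lottery's rating difference between about $148.7$ and $165.5$. The true value is about $154.1$. The quadratic rule predicts $151.6$ and Seven's rule predicts $154.2$. Seven's rule is closer here: the advantage of the quadratic rule is its guarantee over all matchups.

\appendix

\section{Proof of the affine bound}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Put $K=e^d$, $\gamma=\tanh(d/2)=(K-1)/(K+1)$, and $\theta=\tau/(1+\tau)$. For $a,b\in I$, define $s\in[-1,1]$ by
\[
\frac{a+b}2=\cosh(d/2)+s\sinh(d/2).
\]
Thus $s$ is affine in $(a,b)$. Since $ab\le((a+b)/2)^2$ and $s^2\le1$,
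\begin{equation}\label{eq:amgm}
ab\le\cosh^2(d/2)\,(1+\gamma s)^2\le(1+s\tanh d)\cosh d.
\end{equation}

\step{Step 1: the affine function.}
Let
\[
\eta_-=\frac{(K-1)(1+\tau)}{K+\tau},
\qquad
\eta_+=\frac{(K-1)(1+\tau)}{1+K\tau}.
\]
These numbers satisfy
\begin{equation}\label{eq:corners}
\frac{\tau/K}{1+\tau/K}=\theta-\theta(1-\theta)\eta_-,
\qquad
\frac{\tau K}{1+\tau K}=\theta+\theta(1-\theta)\eta_+.
\end{equation}
As $\tau$ increases, $\eta_-$ increases and $\eta_+$ decreases, and both equal $2\gamma$ at $\tau=1$. Also $\tanh d=2\gamma/(1+\gamma^2)\le2\gamma$. Hence $\eta=\max\{\eta_-,\tanh d\}$ lies in $[\eta_-,\eta_+]$. Define
\[
\ell_\tau(a,b)=\theta+\theta(1-\theta)\eta s.
\]

\step{Step 2: the lower inequality.}
The function $\tau ab/(1+\tau ab)-\ell_\tau(a,b)$ is concave in each variable separately, so its minimum on $I^2$ is attained at a corner. At the two mixed corners, $ab=1$ and $s=0$, and the function vanishes. At the other two, $(ab,s)$ is $(K,1)$ or $(1/K,-1)$, and the function is nonnegative by \eqref{eq:corners}. This proves the lower inequality, and in particular $\ell_\tau<1$.

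\step{Step 3: the upper inequality.}
We have $1-\ell_\tau=(1-\theta)(1-\theta\eta s)$, so $1-\theta\eta s>0$. A direct calculation gives
\[
\frac{\ell_\tau}{1-\ell_\tau}=\tau Q,
\qquad
Q=1+\frac{\eta s}{1-\theta\eta s}=1+\eta s+\frac{\theta\eta^2s^2}{1-\theta\eta s}.
\]
It suffices to prove that $ab\le Q\cosh d$. This implies $Q>0$, hence $\ell_\tau>0$, and it is then the upper inequality written in odds.

If $s\ge0$ or $\eta=\tanh d$, then $Q\ge1+\eta s\ge1+s\tanh d$, and \eqref{eq:amgm} gives the claim.

Otherwise $s<0$ and $\eta=\eta_-$. Put $c=1-s(K-1)$, so that $1<c\le K$. Then
\[
Q=1+s(K-1)\,\frac{1+\tau}{K+c\tau}.
\]
The fraction is nondecreasing in $\tau$ because $c\le K$. Since $s<0$, replacing $\tau$ by $1$ in this expression gives a lower bound:
\[
Q\ge1+\frac{2s(K-1)}{K+c}=\frac{1+\gamma s}{1-\gamma s}\ge(1+\gamma s)^2.
\]
As $\cosh d\ge\cosh^2(d/2)$, the first inequality in \eqref{eq:amgm} completes the proof.
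\end{proof}

\end{document}
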